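\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CE}{\mathcal{C}}

\begin{document}

\title{Long-run guarantees under ratio-type periodic evaluation\\ with nested and rolling windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies ratio-type periodic evaluation when the evaluation windows may overlap. A manager with power utility and relative risk aversion $R>1$ maximizes a weighted sum of utilities of the fund's returns over a family of windows. The market may be incomplete, with convex trading constraints that permit the riskless asset. We ask what fraction of her optimal logarithmic certainty equivalent, measured above a floor on the interest rate, is guaranteed to a long-horizon investor with the same utility. In the worst case over markets, horizons and weights, this fraction is exactly $R^{-d}$ if any two windows are nested or disjoint, where $d$ is the length of the longest strictly nested chain. For every other family it is $-\infty$. For rolling windows of $m\ge2$ periods, no choice of weights guarantees more than $R/(R^2+(m-1)(R-1)^2)$, while nonincreasing weights guarantee $1/(1+m(R-1))$ up to an additive loss per period. With equal weights, $m$ divisible by three and $R$ large enough, the fund can be worse than cash. All the upper bounds come from finite-state markets.
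\end{abstract}

\section{Introduction}

The clients of a fund typically invest for decades, while its manager is assessed on returns over much shorter windows. The clients' objective is commonly modelled by the long-run growth of a certainty equivalent, as in risk-sensitive portfolio management \cite{BP99,FS99}. A model of the manager's objective was given by Tse and Zheng \cite{TZ23}, who add up discounted rewards earned at a sequence of evaluation dates. Wang, Yan and Yu \cite{WYY23,WYY24} based each reward on the ratio of two consecutive wealth levels, and in \cite{WYY24} they constructed the optimal portfolio in a stochastic factor model with convex constraints. Rebalancing costs were recently added to periodic evaluation in \cite{X26}.

These papers characterize the manager's behaviour under one sequence of adjacent windows. Actual contracts often combine windows of several lengths and roll them forward \cite{MTG19}. A natural reason to lengthen or add windows is to bring the manager closer to the long-term client. The present paper asks which families of windows protect that client. Since the designer of a contract seldom knows how investment opportunities will evolve, we look for guarantees that hold in every market.

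Two lines of earlier work bear on this question. One concerns the cost of ignoring future investment opportunities. Myopic portfolios are in general suboptimal for utilities other than the logarithm \cite{H71}, and the losses have been computed in specific models of individual \cite{LM12} and delegated \cite{BBK08} investment. Closest to our method is the work of Guasoni and Robertson \cite{GR12}, who bound the loss of a candidate portfolio by combining a state price density with H\"older's inequality. The other line concerns the design of performance measures. Goetzmann, Ingersoll, Spiegel and Welch \cite{GISW07} recommend the average power utility of adjacent returns because it resists manipulation. We know of no earlier result on how the overlap of the windows affects the long-run investor.

Our results concern a manager and an investor who share a power utility with relative risk aversion $R>1$. Returns are measured above a floor on the interest rate, and the convex trading constraints must permit the riskless asset. The \emph{guarantee} of an evaluation scheme is the worst ratio, over markets and horizons, of the investor's logarithmic certainty equivalent in the fund to her optimal one.

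Firstly, Theorem \ref{thm:main} determines the guarantee of every family of windows, in the worst case over the weights that the manager attaches to them. If any two windows are nested or disjoint, the guarantee is exactly $R^{-d}$. Here $d$ is the length of the longest chain of windows that are nested without sharing an endpoint. If two windows overlap and neither contains the other, the guarantee is $-\infty$. Thus adding half-yearly or year-to-date reviews to an annual review leaves the guarantee unchanged, whereas adding quarterly reviews divides it by $R$. For one sequence of adjacent windows, the bound $1/R$ follows quickly from the duality estimate in \cite{GR12}, and we do not regard that case as our contribution. With nested windows, the manager hedges the effects of his own later decisions, and the state of his problem includes the past path of wealth. We handle this with an inequality (Lemma \ref{lem:layer}) that removes one layer of windows at a time.

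Secondly, Theorem \ref{thm:roll} treats the rolling evaluation of the last $m$ periods, with fixed weights. Whatever the weights, the guarantee is at most
\[
\frac{R}{R^2+(m-1)(R-1)^2}.
\]
This tends to zero as the window is lengthened, although evaluating the same $m$-period return only once every $m$ periods guarantees $1/R$. For nonincreasing weights, the order $1/m$ is correct up to an additive loss per period. That loss cannot be dropped in general: for equal weights, $m$ divisible by three and large $R$, the investor may prefer cash to the fund. Proposition \ref{prop:fade} offers a remedy, in which a fading benchmark replaces the fixed look-back and restores the fraction $1/R$.

The lower bounds hold in general markets, including the factor model of \cite{WYY24}. The upper bounds use finite-state complete markets with stochastic interest rates, and we do not claim that they are attained by diffusion models. We do not determine the exact guarantee of rolling windows, and we do not treat $R\le1$.

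The paper proceeds as follows. Section \ref{sec:model} introduces the market and the evaluation problem. Section \ref{sec:aux} derives the optimality condition and a duality bound, which Section \ref{sec:nested} applies to nested windows. Section \ref{sec:main} proves the classification. Section \ref{sec:roll} studies rolling windows, and Section \ref{sec:num} evaluates the bounds for common contracts. Two constructions are deferred to the Appendix.

\section{Market Model and Problem Formulation}\label{sec:model}

Let $T_i=i\tau$, and call $(T_{i-1},T_i]$ period $i$. Let $\F_i$ be the information at $T_i$, with $\F_0$ trivial, and write $\E_i=\E[\,\cdot\,|\F_i]$. A \emph{market} with horizon $N$ consists of sets $\G_1,\dots,\G_N$ of attainable gross returns. The elements of $\G_i$ are strictly positive and $\F_i$-measurable, and the following condition is always imposed.

\begin{Assumption}\label{ass}
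If $G,G'\in\G_i$ and $\lambda\in[0,1]$ is $\F_{i-1}$-measurable, then $\lambda G+(1-\lambda)G'\in\G_i$. Moreover, $\G_i$ contains a return $G_i^0\ge1$.
\end{Assumption}

A strategy is a sequence $G=(G_i)$ with $G_i\in\G_i$, and its terminal wealth is $X=G_1\cdots G_N$. We put $G_i=1$ for $i\notin[1,N]$. For any sequence $(a_i)$ we write $a_J=\prod_{i\in J}a_i$. Intervals of periods, such as $(a,b]$, are sets of integers.

Assumption \ref{ass} covers continuous trading in any semimartingale market in which the portfolio proportions lie in a convex set $K\ni0$ and the interest rate is at least $\underline r$. Take $G_i$ to be $e^{-\underline r\tau}$ times the gross return over period $i$. The bank account provides $G_i^0$. Splitting the wealth between two portfolios at $T_{i-1}$ produces proportions that are convex combinations of theirs, and hence lie in $K$. In particular, the stochastic factor model of \cite{WYY24} is included when $0\in K$.

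A \emph{window} is a nonempty finite interval of positive integers. An \emph{evaluation system} is a family $\J$ of windows covering all positive integers. Its \emph{weights} are numbers $w_J>0$ such that $\sum_{J\ni i}w_J<\infty$ for each $i$. Fix $\alpha<0$, and set
\[
U(x)=\frac{x^\alpha}{\alpha},\qquad R=1-\alpha,\qquad s=R-1,\qquad p=\frac1R .
\]
Note that $sp=1-p$. The manager maximizes $\E\big[\sum_Jw_JU(G_J)\big]$, where the sum runs over the windows that meet $[1,N]$. Equivalently, he minimizes the \emph{cost}
\begin{equation}\label{cost}
\sum_Jw_J\,\E[u_J],\qquad u_i:=G_i^{-s}.
\end{equation}
The cost is convex in $G$ and finite at $G^0$. Discount factors and hurdle rates are absorbed in the weights. Without its factor weight, the criterion of \cite{WYY24} corresponds to the windows $\{i\}$ when its parameter $\gamma$ equals $1$, and to the windows $[1,i]$ when $\gamma=0$.

The investor holds the fund until $T_N$. Her logarithmic certainty equivalent and its optimal value are
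\[
\CE(X)=\frac1\alpha\log\E[X^\alpha],\qquad \CE^*=\sup_{X'}\CE(X')\ge0,
\]
where $X'$ ranges over the terminal wealths of all strategies. Define the guarantees
\[
\mathfrak g(\J,w)=\inf\frac{\CE(X)}{\CE^*},\qquad \mathfrak g(\J)=\inf_w\mathfrak g(\J,w).
\]
The first infimum runs over all horizons and all markets in which $0<\CE^*<\infty$ and the manager has an optimal strategy, with terminal wealth $X$.

Two windows \emph{cross} if they intersect and neither contains the other. A system is \emph{laminar} if no two of its windows cross. We write $I\Subset J$ if $\min J<\min I$ and $\max I<\max J$. The \emph{depth} of a system is the supremum of the lengths $d$ of its chains $J_d\Subset\dots\Subset J_1$.

\section{Auxiliary Results on Optimality and Duality}\label{sec:aux}

For a strategy $G$ of finite cost, define
\begin{equation}\label{WLZ}
W_i=\E_i\Big[\sum_{J\ni i}w_Ju_J\Big],\qquad L_i=\frac{W_i}{\E_{i-1}[W_i]},\qquad Z_i=\frac{L_i}{G_i}.
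\end{equation}
Let $L$ and $Z$ be the products over $[1,N]$, so that $L=ZX$. The density $L$ plays the role of the myopic probability in \cite{GR12}.

\begin{lem}\label{lem:foc}
A strategy $G$ of finite cost is optimal for the manager if and only if
\begin{equation}\label{foc}
\E_{i-1}[Z_iG']\le1\qquad\text{for all } i\le N \text{ and } G'\in\G_i .
\end{equation}
There is at most one optimal strategy. It satisfies $\E[ZX']\le1$ for every terminal wealth $X'$, and
\begin{equation}\label{base}
\E_{i-1}\big[u_i^{p}L_i^{1-p}\big]\le1 .
\end{equation}
\end{lem}
\begin{proof}
Suppose that $G$ is optimal, and replace $G_i$ by $G_i+\delta\mathbf 1_A(G'-G_i)$ with $A\in\F_{i-1}$. By convexity, the difference quotients of $u_J$ decrease as $\delta\downarrow0$, and for $\delta\le1/2$ they are at most $2^{s+1}u_J$. Monotone convergence gives $\E[\mathbf 1_AW_i(G'/G_i-1)]\le0$, which is \eqref{foc}.

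Conversely, $e^x\ge1+x$ and $\log x\le x-1$ imply that any other strategy $G'$ satisfies
\[
u_J'\ge u_J\Big(1-s\sum_{i\in J}(G_i'/G_i-1)\Big),
\]
with equality only if $G_i'=G_i$ for all $i\in J$. Summing over $J$ and using \eqref{foc} proves optimality and uniqueness. The tower property gives $\E[ZX']\le1$. Finally, $u_i^pL_i^{1-p}=Z_i^{1-p}$ and $\E_{i-1}[Z_i]\le\E_{i-1}[Z_iG_i^0]\le1$, so \eqref{base} follows from Jensen's inequality.
\end{proof}

The next lemma, a variant of \cite[Lemma 5]{GR12}, turns a pathwise estimate into a guarantee.

\begin{lem}\label{lem:cert}
Let $G$ be optimal. Suppose that $X^{-1}\le e^{\kappa}Z^c\prod_kM_k^{\theta_k}$ for finitely many positive random variables with $\E[M_k]\le1$, and constants $\kappa\ge0$, $c>0$, $\theta_k\ge0$ such that $c+s(c+\sum_k\theta_k)\le1$. Then $\CE(X)\ge c\,\CE^*-\kappa$.
\end{lem}
\begin{proof}
For any terminal wealth $X'$ we have $X^{-s}\le e^{s\kappa}(X'^{-s})^c(ZX')^{sc}\prod_kM_k^{s\theta_k}$. The exponents add up to at most one, so H\"older's inequality gives $\E[X^{-s}]\le e^{s\kappa}\E[X'^{-s}]^c$.
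\end{proof}

Our examples are \emph{finite complete markets}. These have a finite probability space and
\[
\G_i=\{G'>0:\ G'\text{ is $\F_i$-measurable},\ \E_{i-1}[\zeta_iG']=1\},
\]
for adapted $\zeta_i>0$ with $\E_{i-1}[\zeta_i]\le1$. The riskless return is $G_i^0=1/\E_{i-1}[\zeta_i]$. We write $\zeta=\zeta_1\cdots\zeta_N$.

\begin{lem}\label{lem:finite}
\emph{(a)} In a finite complete market the manager has an optimal strategy, and it satisfies $Z_i=\zeta_i$.

\emph{(b)} Let $G$ be a positive adapted sequence on a finite probability space such that
\begin{equation}\label{real}
\E_{i-1}\big[W_i(1/G_i-1)\big]\le0,\qquad i\le N.
\end{equation}
Then $G$ is optimal in the finite complete market with $\zeta_i=Z_i$. Condition \eqref{real} is automatic at every node where $G_i\ge1$ in all successor states.

\emph{(c)} If, in a finite complete market, $G_1^0\cdots G_N^0\ge D$ outside a nonempty event $A$, then
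\[
e^{-s\CE^*}\le\mathbb P(A)\big(2\E[\zeta\mathbf 1_A]\big)^s+(2/D)^s .
\]
\end{lem}
\begin{proof}
(a) Returns are bounded above, and the cost blows up when any return tends to zero, so a minimizer exists. Condition \eqref{foc} gives $Z_i\le\zeta_i$, and $\E_{i-1}[Z_iG_i]=1$ forces equality.

(b) Condition \eqref{real} says that $\E_{i-1}[Z_i]\le1$. Hence $\zeta_i=Z_i$ defines a market that contains $G$, and \eqref{foc} holds.

(c) Invest half of the wealth in the claim $\mathbf 1_A$ and half in the riskless asset.
\end{proof}

\section{Duality for Nested Evaluation Windows}\label{sec:nested}

In this section $\J$ is laminar and $G$ is optimal. We intersect the windows with $[1,N]$ and merge equal ones by adding their weights. This preserves laminarity and does not increase the depth. Let $d$ be the depth of the resulting finite family.

The \emph{layer} $\ell(J)$ of a window is the largest $k$ for which there is a chain $J=J_k\Subset\dots\Subset J_1$. If $J\subset J'$, then $\ell(J)\ge\ell(J')$. Every window of layer $k+1$ lies in a window of layer $k$, and layer $1$ covers $[1,N]$. Define $L_i^{(k)}$ as in \eqref{WLZ}, but using only the windows of layers $1,\dots,k$. Thus $L_i^{(d)}=L_i$. Call an interval $A=(a,b]$ \emph{$k$-good} if
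\[
\E_a\big[u_A^p\,(L_A^{(k)})^{1-p}\big]\le1 .
\]
By the tower property, a union of adjacent $k$-good intervals is $k$-good.

Let $I=(t_0,t_1]$ be maximal among the windows of layer $k$. By laminarity, a window of lower layer that meets $I$ contains $I$. A window of layer $k$ that meets $I$ lies in $I$, and it shares an endpoint with $I$, since otherwise its layer would exceed $k$. The endpoints $a,b$ of the layer-$k$ windows $(a,b]\subset I$ are called \emph{cuts}. They divide $I$ into \emph{pieces}.

\begin{lem}\label{lem:layer}
Suppose that every piece of $I$ is $k$-good.

\emph{(a)} If $k\ge2$, then $\E_{t_0}\big[L_I^{(k-1)}\,(u_I/L_I^{(k)})^p\big]\le1$.

\emph{(b)} If $k=1$, then $u_I\le L_I^{(1)}$.
\end{lem}
\begin{proof}
Let $\Xi_t=\E_t\big[\sum w_Ju_J\big]$, where the sum runs over the windows of layer less than $k$ that contain $I$. For a cut $t$ and a set $\mathcal S$ of layer-$k$ windows in $I$, put
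\[
V_t=\Xi_t+\sum_{J\in\mathcal S}w_J\E_t[u_J],\qquad B_t=\sum_{J\in\mathcal S}w_J\,u_{J\cap(t_0,t]} .
\]
We add the superscript $-$, $+$ or $0$ when $\mathcal S$ consists of the windows containing period $t$, period $t+1$, or both. These quantities are linked in three ways.

On a piece $A=(a,b]$, the same windows of layers $1,\dots,k$ are open throughout. The product $L_A^{(k)}$ therefore telescopes, and
\begin{equation}\label{piece}
V_b^-=V_a^+L_A^{(k)},\qquad B_b^-=B_a^+u_A .
\end{equation}
At a cut $t>t_0$, let $\varepsilon_t\ge0$ be the sum of $w_Ju_J$ over the layer-$k$ windows ending at $t$. Then
\begin{equation}\label{exit}
V_t^-=V_t^0+\varepsilon_t,\qquad B_t^-=B_t^0+\varepsilon_t .
\end{equation}
If no layer-$k$ window in $I$ starts in period $t+1$, then $(V_t^+,B_t^+)=(V_t^0,B_t^0)$. If one does, it is $(t,t_1]$. By laminarity, every layer-$k$ window containing both $t$ and $t+1$ then also ends at $t_1$. With $\bar u=\E_t[u_{(t,t_1]}]$, this gives
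\begin{equation}\label{entry}
V_t^0=\Xi_t+B_t^0\bar u,\qquad V_t^+=\Xi_t+B_t^+\bar u,\qquad B_t^+\ge B_t^0 .
\end{equation}
Finally, put $\Gamma_t=u_{(t,t_1]}/L^{(k)}_{(t,t_1]}$.

\medskip
(a) Let $\mu_t=\E_t[\Xi_{t_1}\Gamma_t^p]$. We prove, backwards over the cuts, that
\begin{equation}\label{claim}
y^p\mu_t-\Xi_t\le\Big(V_t-\frac{B_t}{y}\Big)_+(y^p-1)\qquad\text{for all $\F_t$-measurable } y>0 .
\end{equation}
At $t_1$ with superscript $+$ this is an equality, because $V_{t_1}^+=\mu_{t_1}=\Xi_{t_1}$ and $B_{t_1}^+=0$.

\emph{From $+$ to $0$.} We may assume \eqref{entry}, so that $V_t-B_t/y=\Xi_t+B_t(\bar u-1/y)$ for both superscripts. On the event $(\bar u-1/y)(y-1)\le0$, lowering $B_t$ from $B_t^+$ to $B_t^0$ can only increase the right side of \eqref{claim}. On the complementary event, the right side with superscript $0$ is at least $\Xi_t(y^p-1)$. This bounds the left side, because \eqref{claim} with superscript $+$ and $y=1$ gives $\mu_t\le\Xi_t$.

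\emph{From $0$ to $-$.} By \eqref{exit}, the quantity $V_t-B_t/y$ changes by $\varepsilon_t(1-1/y)$, which has the sign of $y^p-1$. Hence the right side of \eqref{claim} does not decrease.

\emph{Across a piece $A=(a,b]$.} Given an $\F_a$-measurable $y>0$, apply \eqref{claim} at $b$, with superscript $-$, to $y'=yu_A/L_A^{(k)}$. By \eqref{piece}, the right side equals
\[
\Big(V_a^+-\frac{B_a^+}{y}\Big)_+\Big(y^pu_A^p(L_A^{(k)})^{1-p}-L_A^{(k)}\Big).
\]
Since $A$ is $k$-good, taking $\E_a$ gives \eqref{claim} at $a$ with superscript $+$.

At $t_0$ with $y=1$ we obtain $\mu_{t_0}\le\Xi_{t_0}$. This is (a), because $L_I^{(k-1)}=\Xi_{t_1}/\Xi_{t_0}$.

\medskip
(b) Now $\Xi=0$. Put $\beta_t=V_t/B_t$. We prove backwards that $\Gamma_t\le\beta_t\le1$, starting from $\Gamma_{t_1}=\beta_{t_1}^-=1$. On a piece $A=(a,b]$, \eqref{piece} gives $u_A/L_A^{(1)}=\beta_a^+/\beta_b^-$. Therefore $\Gamma_a\le\beta_a^+$, and
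\[
(\beta_a^+)^p\le\E_a\big[L_A^{(1)}(u_A/L_A^{(1)})^p\big]\le1 .
\]
At an interior cut, $\beta_t^0=\beta_t^+$ by \eqref{entry}, and $\beta_t^0\le\beta_t^-\le1$ by \eqref{exit}. Hence $\Gamma_{t_0}\le1$.
\end{proof}

\begin{prop}\label{prop:path}
There are positive random variables $M_2,\dots,M_d$ with $\E[M_k]\le1$ such that
\[
X^{-1}\le Z^{p^d}\prod_{k=2}^dM_k^{p^{k-1}} .
\]
\end{prop}
\begin{proof}
Let $H_k$ be the statement that every maximal window of layer $k+1$ is $k$-good, and so is every single period that lies in no window of layer $k+1$. For such a period $L_i^{(k)}=L_i$, so the second part of $H_k$ always holds by \eqref{base}. In particular, $H_d$ is true.

Assume $H_k$, and let $I$ be a maximal window of layer $k$. No window of layer $k+1$ straddles a cut of $I$, since by laminarity it would then contain a window of layer $k$. So each piece of $I$ is a union of intervals covered by $H_k$. The pieces and $I$ itself are therefore $k$-good, and Lemma \ref{lem:layer} applies. If $k\ge2$, the identity
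\[
u_I^p(L_I^{(k-1)})^{1-p}=\Big[L_I^{(k-1)}(u_I/L_I^{(k)})^p\Big]^{1-p}\Big[u_I^p(L_I^{(k)})^{1-p}\Big]^p
\]
and H\"older's inequality show that $I$ is $(k-1)$-good. Thus $H_{k-1}$ holds, and Lemma \ref{lem:layer} applies in every layer.

Let $L^{(k)}$ be the product of the $L_i^{(k)}$ over $[1,N]$, and put $Z^{(k)}=L^{(k)}/X$. For $k\ge2$ define
\[
M_k=L^{(k-1)}\big(X^{-s}/L^{(k)}\big)^p=\frac{Z^{(k-1)}}{(Z^{(k)})^p}.
\]
We have $\E[M_k]\le1$, by Lemma \ref{lem:layer}(a) on the maximal windows of layer $k$ and by \eqref{base} on the remaining periods. Lemma \ref{lem:layer}(b) gives $X^{-s}\le L^{(1)}$, that is, $X^{-1}\le(Z^{(1)})^p$. It remains to substitute $Z^{(k-1)}=M_k(Z^{(k)})^p$ for $k=2,\dots,d$, and to note that $Z^{(d)}=Z$.
\end{proof}

\begin{rem}\label{rem:cond}
The proofs of Lemma \ref{lem:foc}, Lemma \ref{lem:layer} and Proposition \ref{prop:path} are unchanged if $\F_0$ is not trivial and the weights are positive $\F_0$-measurable random variables, provided the optimal cost is finite. For depth one they give $X^{-s}\le L$, and hence $\E_0[X^{-s}]\le1$.
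\end{rem}

\section{Main Results for General Evaluation Systems}\label{sec:main}

To show that Proposition \ref{prop:path} loses nothing, we use \emph{coin markets}. Coins are tossed in periods $i_1<\dots<i_n$ until the first failure. Coin $k$ succeeds with probability $q_k\in(0,1)$ and is traded at fair odds. The manager thus chooses returns $g_k$ on success and $g_k'$ on failure, with $q_kg_k+(1-q_k)g_k'=1$. All other periods are riskless, with return $1$ unless stated otherwise.

\begin{lem}\label{lem:lex}
In a coin market, let $J_1,\dots,J_n\in\J$ satisfy $i_k\in J_k$ and $i_k\notin J_l$ for $l>k$. Give $J_k$ the weight $\omega^k$, keep the other weights fixed, and let $\omega\to\infty$. Then the optimal strategy converges to the strategy determined by
\begin{equation}\label{lex}
\Big(\frac{g_k}{g_k'}\Big)^R=\frac{\E[u_{J_k\cap(i_k,N]}\mid\text{coin $k$ succeeds}]}{\E[u_{J_k\cap(i_k,N]}\mid\text{coin $k$ fails}]},\qquad k=n,\dots,1 .
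\end{equation}
\end{lem}
\begin{proof}
Lemma \ref{lem:finite}(a) gives $L_{i_k}=G_{i_k}$, that is,
\[
\Big(\frac{g_k}{g_k'}\Big)^R=\frac{\sum_{J\ni i_k}w_Ja_Jb_J}{\sum_{J\ni i_k}w_Ja_Jb_J'} .
\]
Here $a_J=u_{J\cap[1,i_k)}$, and $b_J,b_J'$ are the conditional expectations of $u_{J\cap(i_k,N]}$ given success and failure. The quotient lies between the smallest and the largest of the ratios $b_J/b_J'$, which depend only on the bets on later coins. By backward induction, all returns are bounded above and away from zero, uniformly in the weights. As $\omega\to\infty$, the term $J=J_k$ therefore dominates both sums.
\end{proof}

We can now prove the classification.

\begin{thm}\label{thm:main}
Let $R>1$ and let $\J$ be an evaluation system.

\emph{(a)} If $\J$ is laminar with depth $d\in\{1,2,\dots,\infty\}$, then $\mathfrak g(\J)=R^{-d}$. In particular, when $d<\infty$, the manager's optimal wealth satisfies
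\begin{equation}\label{mainineq}
\CE(X)\ge R^{-d}\,\CE^*
\end{equation}
for all weights, all horizons and all markets satisfying Assumption \ref{ass}.

\emph{(b)} If two windows of $\J$ cross, then $\mathfrak g(\J)=-\infty$.
\end{thm}
\begin{proof}
(a) Since $p^d+s(p+\dots+p^d)=1$, Proposition \ref{prop:path} and Lemma \ref{lem:cert} give \eqref{mainineq} with the depth of the family truncated at $N$. That depth is at most $d$, and $\CE^*\ge0$. Hence $\mathfrak g(\J)\ge R^{-d}$.

For the reverse inequality, take any chain $J_n\Subset\dots\Subset J_1$ in $\J$. Consider the coin market with $N=\max J_1+1$ and $i_k=\min J_k$. Let $q_k=1/2$ for $k<n$ and $q_n=\epsilon$. If coin $k$ fails, the riskless return in period $\max J_k+1$ is $D>1$. This period lies outside $J_k$, and inside $J_{k-1}$ when $k\ge2$.

Consider the limit strategy of Lemma \ref{lem:lex}. Let $F_k$ be the numerator in \eqref{lex}, and put $F_0=\E[X^{-s}]$. The denominator in \eqref{lex} equals $1$. After coin $k$ succeeds, all remaining coins and interest payments fall in $J_k$, so
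\[
F_{k-1}\ge q_kg_k^{-s}F_k .
\]
We have $F_n=1$, hence $g_n=1$ and $F_{n-1}\ge\epsilon$. For $k<n$ we have $g_k'\le2$, hence $g_k\le2F_k^p$ and $F_{k-1}\ge2^{-R}F_k^p$. It follows that
\[
s\,\CE(X)=-\log F_0\le R^{1-n}\log(1/\epsilon)+O(1),
\]
where the error term depends only on $R$ and $n$.

The event that all coins succeed has probability and price $2^{1-n}\epsilon$. For $D$ large, Lemma \ref{lem:finite}(c) gives $s\,\CE^*\ge R\log(1/\epsilon)-O(1)$. Letting $\omega\to\infty$ and then $\epsilon\to0$ yields $\mathfrak g(\J)\le R^{-n}$. As the chain was arbitrary, (a) follows.

(b) Choose windows with $\min J_1<\min J_2\le\max J_1<\max J_2$. Consider the coin market with $N=\max J_2$, $i_1=\min J_1$, $i_2=\max J_1$ and $q_1=q_2=1/2$. If both coins succeed, the riskless return in period $i_2+1$ is $D>1$. The limit strategy of Lemma \ref{lem:lex} satisfies
\[
(g_2/g_2')^R=D^{-s},\qquad (g_1/g_1')^R\ge\tfrac12g_2^{-s}.
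\]
As $D\to\infty$ we get $g_2\to0$, hence $g_1'\to0$ and $\CE(X)\to-\infty$. On the other hand, no strategy ends with wealth above $2$ when the first coin fails. Therefore $0<s\,\CE^*\le R\log2$ for all $D>1$.
\end{proof}

\begin{rem}
Inequality \eqref{mainineq} also holds for an investor with any risk aversion $R'\in(1,R]$, with $\CE$ and $\CE^*$ computed for her utility. Indeed, the proof of Lemma \ref{lem:cert} remains valid with $R'-1$ in place of $s$.
\end{rem}

\begin{rem}
Consider the factor model of \cite{WYY24} over an infinite horizon, with $0\in K$ and $\alpha<0$. Let $\J$ be laminar with depth $d$, with windows of bounded length and summable weights. Let $n$ run through the right endpoints of the maximal windows. No window straddles $n$, so an optimal strategy is also optimal for the horizon $n$. In nominal terms and with unit initial wealth, \eqref{mainineq} shows that the optimal wealth process $X^*$ satisfies
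\[
\liminf_n\frac{\log\E[(X^*_{T_n})^\alpha]}{\alpha T_n}-\underline r\ \ge\ R^{-d}\Big(\liminf_n\sup_\pi\frac{\log\E[(X^\pi_{T_n})^\alpha]}{\alpha T_n}-\underline r\Big).
\]
This compares periodic evaluation with the risk-sensitive criterion of \cite{BP99,FS99}, without any ergodicity assumption on the factor.
\end{rem}

\section{The Special Case of Rolling Windows}\label{sec:roll}

Fix $m\ge2$ and let $J_t=[t,t+m-1]$. The \emph{rolling system} consists of the windows $J_t\cap[1,\infty)$ for $t\ge2-m$, with weights $w_t$. The manager is thus rewarded at every date for the return over the last $m$ periods, and every period lies in exactly $m$ windows. Theorem \ref{thm:main}(b) applies to this system, but its proof puts a very large weight on a later window. We now fix the weights, the natural choice being $w_t=e^{-\rho t\tau}$ with $\rho\ge0$.

We first show that a new window is never sacrificed without limit, however badly the older windows have performed. Periods outside $[1,N]$ are treated as periods with return $1$ and no new information.

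\begin{prop}\label{prop:entry}
If $(w_t)$ is nonincreasing and $G$ is optimal, then
\[
e_t:=\E_{t-1}[u_{J_t}]\le\bar e:=\exp\big(sm(m-1)/2\big)\qquad\text{for all } t\ge2-m .
\]
\end{prop}
\begin{proof}
We have $e_t=1$ for $t>N$. Fix $t\le N$, and assume the bound for all later windows. Call a window \emph{old} if it starts before $J_t$ and meets it. Keep $G$ before period $t$, and minimize the cost of the old windows over the returns
\[
\hat G_i=\lambda_iG_i+(1-\lambda_i)G_i^0,\qquad t\le i\le t+m-2,
\]
with $\F_{i-1}$-measurable $\lambda_i\in[0,1]$. (For $t=2-m$ all these returns equal $1$.) This cost is convex in $\lambda$ and, by Fatou's lemma, lower semicontinuous on a closed bounded convex subset of $L^2$. So a minimizer $\hat G$ exists.

The returns of this form satisfy Assumption \ref{ass}. Restricted to these periods, the old windows all start in period $t$. They form a family of depth one with $\F_{t-1}$-measurable weights. Set $\hat G_{t+m-1}=G^0_{t+m-1}$. Then Remark \ref{rem:cond} gives $\E_{t-1}[\hat u_{J_t}]\le1$.

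On an event $A\in\F_{t-1}$, replace $G_i$ by $(1-\delta)G_i+\delta\hat G_i$ for all $i\in J_t$. This has three effects.
\begin{itemize}
\item The cost of the old windows does not increase, by convexity. Indeed, $\hat G$ is at least as good for them as $G$ on $A$, since otherwise using $G$ on $A$ would improve on $\hat G$.
\item On $A$, the conditional expectation of $u_{J_t}$ becomes at most $\E_{t-1}[u_{J_t}^{1-\delta}\hat u_{J_t}^{\delta}]\le e_t^{1-\delta}$.
\item For $1\le j<m$, the variable $u_{J_{t+j}}$ is multiplied by at most $(1-\delta)^{-s(m-j)}$.
\end{itemize}
Since $G$ is optimal, $A$ is arbitrary and $w_{t+j}\le w_t$, we obtain
\[
e_t-e_t^{1-\delta}\le\bar e\sum_{j=1}^{m-1}\big((1-\delta)^{-s(m-j)}-1\big).
\]
Dividing by $\delta$ and letting $\delta\downarrow0$ gives $e_t\log e_t\le\bar e\log\bar e$. Hence $e_t\le\bar e$.
\end{proof}

\begin{thm}\label{thm:roll}
Consider the rolling system $\J$ with $m\ge2$ and $R>1$.

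\emph{(a)} If the weights are nonincreasing, then in every market satisfying Assumption \ref{ass} the manager's optimal wealth satisfies
\[
\CE(X)\ge\frac{\CE^*}{1+m(R-1)}-\frac{(m-1)(N+m-1)}2 .
\]

\emph{(b)} For all weights,
\[
\mathfrak g(\J,w)\le c_m:=\frac{R}{R^2+(m-1)(R-1)^2}.
\]
Moreover, for every $c>c_m$ there is a horizon $N$ for which $\CE(X)-c\,\CE^*$ is unbounded below over finite complete markets.

\emph{(c)} There is $R_0<\infty$ with the following property. If $R\ge R_0$, $m$ is divisible by three and the weights are equal, then $\CE(X)<0$ in some finite complete market.
\end{thm}
\begin{proof}
Parts (b) and (c) are proved in Appendices \ref{app:b} and \ref{app:c}. For (a), put $L_i^J=\E_i[u_J]/\E_{i-1}[u_J]$. By \eqref{WLZ}, we have $L_i=\sum_{J\ni i}\lambda_JL_i^J$, with $\F_{i-1}$-measurable coefficients $\lambda_J\ge0$ that add up to one. The variable
\[
M_i=\sum_{J\ni i}\frac{1-\lambda_J}{m-1}\,L_i^J
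\]
also has conditional mean one. Two applications of the inequality between arithmetic and geometric means give $\prod_{J\ni i}L_i^J\le L_iM_i^{m-1}$.

Multiply these inequalities over $i\le N$, and put $M=M_1\cdots M_N$. The product of $L_i^{J_t}$ over $i\in J_t$ equals $u_{J_t}/e_t$. There are $N+m-1$ windows that meet $[1,N]$, and the product of their $u_J$ is $X^{-sm}$. Proposition \ref{prop:entry} therefore gives
\[
X^{-sm}\le\bar e^{\,N+m-1}\,ZX\,M^{m-1}.
\]
With $c=1/(1+sm)$, this reads $X^{-1}\le\bar e^{\,c(N+m-1)}Z^cM^{c(m-1)}$. Lemma \ref{lem:cert} applies, and $c\log\bar e\le(m-1)/2$.
\end{proof}

\begin{rem}
The example behind (b) works as follows. After a large gain, the oldest window can absorb a loss. The manager then gives up part of the gain to hedge the windows that opened after it. He foresees this at earlier dates, and turns down profitable trades in order to keep money for those states. A new window opens in each period, so the same effect can recur in every period, which accounts for the factor $m$.
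\end{rem}

Overlap does no such damage when old benchmarks fade gradually instead of expiring. Let $\lambda_a,\mu_b>0$ with $\sum_b\mu_b<\infty$, and write $X_b=G_1\cdots G_b$. Suppose that the manager maximizes
\begin{equation}\label{fade}
\E\Big[\sum_{b\ge1}\mu_b\,U\Big(\frac{X_b}{H_b}\Big)\Big],\qquad H_b=\Big(\sum_{0\le a<b\wedge N}\lambda_aX_a^{s}\Big)^{1/s}.
\end{equation}
For geometrically increasing $\lambda_a$, the benchmark $H_b$ is proportional to an exponentially weighted power mean of past wealth.

\begin{prop}\label{prop:fade}
Under Assumption \ref{ass}, an optimal strategy for \eqref{fade} satisfies $\CE(X)\ge\CE^*/R$.
\end{prop}
\begin{proof}
This is the system of all windows $(a,b]$, with weights $\lambda_a\mu_b$. Hence
\[
W_i=\Big(\sum_{a<i}\lambda_aX_a^s\Big)\,\E_i\Big[\sum_{b\ge i}\mu_bX_b^{-s}\Big].
\]
The first factor is $\F_{i-1}$-measurable and cancels in $L_i$. By Lemma \ref{lem:foc}, the strategy is also optimal for the windows $[1,b]$ with weights $\mu_b$. That system is laminar with depth one, so Theorem \ref{thm:main} applies.
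\end{proof}

\section{Numerical Illustrations}\label{sec:num}

The table evaluates Theorems \ref{thm:main} and \ref{thm:roll}(b) with periods of one month. The first four rows give $\mathfrak g(\J)$, the worst case over the weights. For particular weights the guarantee may be higher. The last two rows hold for every choice of weights.

\begin{center}
\begin{tabular}{lcc}
\hline
Evaluation windows & $R=2$ & $R=4$\\
\hline
Years, alone or with either half-years or year-to-date returns & $1/2$ & $1/4$\\
Years and quarters & $1/4$ & $1/16$\\
Years, quarters and months & $1/8$ & $1/64$\\
Calendar years and offset fiscal years & $-\infty$ & $-\infty$\\
Last 12 months, reviewed monthly & $\le2/15$ & $\le4/115$\\
Last 36 months, reviewed monthly & $\le2/39$ & $\le4/331$\\
\hline
\end{tabular}
\end{center}

For $R=4$, reviewing the three-year return once every three years guarantees $25\%$ of the optimal value. Reviewing it every month guarantees less than $1.3\%$.

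\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem \ref{thm:roll}(b)}\label{app:b}

We prescribe the fund's returns on a finite tree and obtain the market from Lemma \ref{lem:finite}(b). Fix an integer $l\ge1$, and put $n=(l+1)m$ and $N=n+2m$. Let $\epsilon>0$ be small. Constants may depend on $R$, $m$, $l$ and the weights, but not on $\epsilon$.

On the \emph{main path}, $u_t=\epsilon$ for $t=m,2m,\dots,n$, and $u_t=1$ otherwise. In each period $t\in(m,n]$, the state leaves the main path with probability $1/2$. If it leaves in period $t$, the returns from period $t$ on equal $1$, with the following exceptions.
\begin{itemize}
\item If $t\not\equiv1\pmod m$, then $u_t=\epsilon$, and a fair coin is tossed in period $t'=t+m-1$. On heads, $G_{t'}=2$. On tails, $G_{t'}=\kappa\epsilon^p$ and $u_{t'+1}=\epsilon$. The constant $\kappa$ is chosen below.
\item In every case $G_N=D$, where $D>1$.
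\end{itemize}
No window contains both period $N$ and a period in which the tree branches.

Condition \eqref{real} needs to be checked only in the periods $t'$. The window $J_t$ contains period $t$, and every other window containing $t'$ contains $t'+1$. Hence, on tails,
\[
W_{t'}/G_{t'}=\epsilon\,G_{t'}^{-R}\sum_{j=t}^{t'}w_j=\kappa^{-R}\sum_{j=t}^{t'}w_j .
\]
On heads, $W_{t'}(1/G_{t'}-1)\le-2^{-R}w_{t'}$. So \eqref{real} holds for a sufficiently large constant $\kappa$.

Next we estimate $L_t$ on the main path, for $t\in(m,n]$. Suppose that the state stays on the main path in period $t$, and let $J\ni t$ be a window. Any loss occurs in period $t+m$ or later, so $J$ contains none. Moreover, $J$ contains a factor $\epsilon$. If the state does not leave during $J$, this is the gain on the main path at the multiple of $m$ in $J$. If it leaves in a period $j\in J$, then $j>t$, and either $u_j=\epsilon$, or $j\equiv1\pmod m$ and $u_{j-1}=\epsilon$. Thus $W_t=O(\epsilon)$.

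If instead the state leaves in period $t$, the window $J_t$ alone gives $W_t\ge w_t$ when $t\equiv1\pmod m$, and $W_t\ge\frac12w_t\kappa^{-s}\epsilon^p$ otherwise. On the main path, therefore, $L_t=O(\epsilon)$ in $l$ periods and $L_t=O(\epsilon^{1-p})$ in $l(m-1)$ periods. In all other periods $L_t=1$.

The main path has probability $2^{-lm}$, and on it $X=\epsilon^{-(l+1)/s}$. Recall that $\zeta=L/X$, and apply Lemma \ref{lem:finite}(c) with $D$ large. We obtain
\begin{align*}
s\,\CE(X)&\le(l+1)\log(1/\epsilon)+O(1),\\
s\,\CE^*&\ge\Big(l+1+ls\big(1+(m-1)(1-p)\big)\Big)\log(1/\epsilon)-O(1).
\end{align*}
As $l\to\infty$, the ratio of the two coefficients tends to $1/(R+(m-1)s^2/R)=c_m$. Choosing $l$ large and letting $\epsilon\to0$ proves both assertions. \hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{thm:roll}(c)}\label{app:c}

Let $m=3$ and $w_t=1$. We work with positive adapted sequences $(u_t)$ on finite trees that are eventually equal to $1$. The variables $W_t$ in \eqref{WLZ} depend on $(u_t)$ but not on $R$. Call the sequence \emph{balanced} in period $t$ if, at each node, either $u_t\le1$ in all successor states or
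\begin{equation}\label{bal}
\E_{t-1}[W_t\log u_t]<0 .
\end{equation}
With $G_t=u_t^{-1/s}$ we have $s(1/G_t-1)\to\log u_t$ as $s\to\infty$. So a sequence that is balanced in all periods satisfies \eqref{real} for all large $R$. By Lemma \ref{lem:finite}(b), it suffices to find such a sequence with $\E[\prod_tu_t]>1$.

A \emph{tail} is a sequence $(u_t)_{t\ge0}$ with constant $u_0=e^{-g}<1$ that is balanced in all periods $t\ge1$ when $u_{-1}=1$. Its \emph{strength} is $g\,\E[u_0u_1u_2]$. If a tail of strength at least $y$ starts in some state, then $W\log u\le-y$ in that state, which can offset a loss in another state in \eqref{bal}. The sequence $e^{-1},1,1,\dots$ is a tail of strength $1/e$. Let $y^*$ be the supremum of all strengths.

\medskip
\noindent\emph{Step 1: for $0<y<y^*$ and all large $x$, there is a tail of strength at least $y$ with $u_0=e^{-x}$ and $u_1=1$.}

Take a tail of strength $y'>y$. After $u_0=e^{-x}$ and $u_1=1$, start this tail in period $2$ with probability $1-1/x$. With probability $1/x$, continue instead with $ye^x,e^{-3x},1,1,\dots$. The new strength is at least $x\cdot\frac1x\cdot y=y$. Only period $2$ needs to be checked, and there
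\[
\E_1[W_2\log u_2]\le\frac1x\big(y+2ye^{-2x}\big)(x+\log y)-\Big(1-\frac1x\Big)y'\longrightarrow y-y'<0 .
\]
We call the result a \emph{padded} tail. Because $u_1=1$, it remains balanced whatever precedes it. For the same reason, a window that starts before it and meets it receives from it exactly the factor $e^{-x}$.

\medskip
\noindent\emph{Step 2: $y^*=\infty$.}

Suppose that $y^*<\infty$, and let $y^*/2\le y<y^*$. For small $v>0$ put
\[
\Lambda=\log\frac1v,\qquad a=\frac{(1-2v)y}{2v},\qquad a_1=2a-\Lambda,\qquad \nu=\frac{2av}{a_1}-\frac v2,
\]
\[
c=\frac{3av(1-2v)}{\nu},\qquad g=a_1+c+\log\frac v\nu .
\]
As $v\to0$ we have $\nu\sim v/2$ and $c\sim6a$, uniformly in $y$. Fix $v$ so small that, for all these $y$,
\[
a_1>0,\qquad 0<\nu<v,\qquad c\ge a,\qquad a_1e^{-a}<vy,\qquad \Lambda>16y^* .
\]
Start from $u_0=e^{-g}$ and continue as in the table. The first alternative in a row leads to the next row, if there is one. The padded tails have strength at least $y$ and a common large parameter $x$.

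\begin{center}
\begin{tabular}{cll}
\hline
Period & First alternative (probability) & Second alternative (probability)\\
\hline
1 & $u_1=e^{a_1}$\quad$(1/2)$ & padded tail\quad$(1/2)$\\
2 & $u_2=e^{-3a}$\quad$(1-v)$ & $e^{c},e^{-x},1,1,\dots$\quad$(v)$\\
3 & $u_3=e^{a}$\quad$(1/2)$ & padded tail\quad$(1/2)$\\
4 & padded tail\quad$(1-v)$ & $e^{2a},e^{-x},1,1,\dots$\quad$(v)$\\
\hline
\end{tabular}
\end{center}

We list the values of $u_J$ that matter. The window $[0,2]$ has the value $\nu/v$ on the second alternative of period $2$. The window $[1,3]$ has the value $v$ on the first alternative of period $3$. The window $[2,4]$ has the value $1$ on the second alternative of period $4$. Along the first alternatives, $[-1,1]$ and $[0,2]$ have values at most $e^{-a}$. In all other cases, a window containing one of the four displayed losses has a value that tends to zero as $x\to\infty$.

Up to terms that vanish as $x\to\infty$, the left side of \eqref{bal} is therefore at most
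\begin{align*}
\text{period }4:&\quad 2av-(1-v)y=-vy,\\
\text{period }3:&\quad \tfrac12a(v+v)-\tfrac12y=-vy,\\
\text{period }2:&\quad \nu c-(1-v)\,3a\big(\tfrac v2+\tfrac v2\big)=-3av^2,\\
\text{period }1:&\quad \tfrac12a_1\big(\nu+\tfrac v2+2e^{-a}\big)-\tfrac12y=a_1e^{-a}-vy .
\end{align*}
All four numbers are negative, so for large $x$ we have constructed a tail. Its strength is at least
\[
\frac{g\nu}2\ge\frac{a_1\nu+c\nu}{2}=2av\Big(1-\frac{3v}2\Big)+\frac{v\Lambda}4\ge y+v\Big(\frac\Lambda4-4y^*\Big).
\]
For $y$ close to $y^*$ this exceeds $y^*$, a contradiction.

\medskip
\noindent\emph{Step 3: conclusion.}

By Steps 1 and 2, there is a padded tail of strength $y>9\log3$. In period $1$, start this tail with probability $1/2$, and otherwise continue with $3,1,1,\dots$. Then $\E[W_1\log u_1]\le\frac12(9\log3-y)<0$, so the sequence is balanced in all periods. Also $\E[\prod_tu_t]\ge3/2$. Taking $N$ beyond the end of the tree proves the assertion for $m=3$.

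For $m=3k$, place $u_t$ in period $kt$, and let all other periods have return $1$ and no new information. Each window then contains three consecutive terms of the sequence, and each triple occurs in $k$ windows. Condition \eqref{real} is only multiplied by $k$, so the same $R_0$ works. \hfill\rule{0.5em}{0.5em}

\end{document}
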